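\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Sobolev Approximation Bounds for Neural Operators
with the Optimal Rate for Burgers' Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural operators represent maps between function spaces with finitely many parameters, and a basic question is how many are needed for a given Sobolev accuracy. We study operators that are $L$-Lipschitz from $L^2(D)$ to $H^{s'}(D')$, with inputs in an $H^s$-ball, $D\subset\R^d$, and error measured in $H^t$, for all $s>0$ and $s'>t\ge0$. First, we find the worst-case error of encode--process--decode ReLU models of size $n$, including its leading constant. For depths from four to $n^{o(1)}$ it equals $(1+o(1))JL\delta_n$, where $\delta_n$ is the largest separation of $n$ points in the input ball and $J$ is a Jung constant of the embedding $H^{s'}\hookrightarrow H^t$. The error has order $(\log n)^{-s/d}$, also when the depth is unrestricted, and one fixed operator attains the lower bound for all large $n$. This closes the $\log\log n$ gap in earlier estimates and disproves a recently stated bound of $\mathcal O(\varepsilon^{-d/s})$ parameters for accuracy $\varepsilon$. We then show that the viscous Burgers solution operator does better than that bound claimed: its optimal error has exact order $n^{-2s-2}$. On an $H^1$-ball, $\Theta(\varepsilon^{-1/4})$ parameters are necessary and sufficient.
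\end{abstract}

\medskip
\noindent\textbf{Keywords:} neural operators, Sobolev spaces, parametric complexity, packing numbers, Jung constant, Burgers' equation

\section{Introduction}
Choosing the size of a neural operator requires a relation between parameter count and error. \citet[Theorem~3]{hao} states such a relation for an operator
\[
\G:H^s(D)\to H^{s'}(D'),\qquad D\subset\R^d,\quad D'\subset\R^{d'},
\]
that is Lipschitz for the $L^2$-norm on a compact input set. If $s>d/2$, $s'>t+d'/2$ and $d/s\ge d'/(s'-t)$, then $\mathcal O(\varepsilon^{-d/s})$ parameters are said to give $H^t$-error $\varepsilon$. The argument reduces the input to $N=\mathcal O(\varepsilon^{-d/s})$ coordinates. Its fourth step then takes the cost of approximating a Lipschitz function of $N$ variables to be independent of $N$, whereas the bound of \citet{yarotsky} used there grows like $\varepsilon^{-N}$. We show that the statement itself is false. We replace it by a sharp theorem, and we prove a better polynomial rate for the Burgers operator to which it was applied.

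Earlier work leaves a gap between upper and lower bounds. For Lipschitz functionals on inputs of smoothness $s$, \citet{mh} obtained the error $(\log n/\log\log n)^{-s/d}$ with $n$ parameters. They also proved a lower bound $(\log n)^{-s/d}$ when the parameters depend continuously on the target. \citet{song} obtained the same upper bound on H\"older balls with ReLU networks of growing depth, and pointed out the remaining $\log\log n$ factor. \citet{ls} proved that a fixed operator can require exponentially many ReLU parameters, with an exponent that does not match these upper bounds. \citet{lanthaler} gave lower bounds in terms of the metric entropy of the inputs, for model size measured in bits. More recently, \citet{ws} obtained exponential upper and lower bounds with different exponents for multi-task models, and \citet{liushen} obtained matching bounds for operators that factor through a fixed finite-dimensional space. The statistical problem, which we do not treat, is studied by \citet{yiliu}. For Burgers' equation with Lipschitz data, \citet{deng} used the Cole--Hopf formula to reach error $\mathcal O(m^{-1})$ with branch networks of size $\mathcal O(m^2\log m)$.

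This paper makes two contributions.
\begin{enumerate}
\item \textbf{Exact asymptotics for Lipschitz operators.} Theorem~\ref{thm:main} determines the optimal error up to a factor $1+o(1)$ for depths from four to $n^{o(1)}$, and up to a constant factor for larger depths. It assumes only $s>0$ and $s'>t\ge0$. The lower bound holds for a single operator, with arbitrary real weights and arbitrary linear encoders and decoders.
\item \textbf{The optimal rate for Burgers' equation.} Theorem~\ref{thm:burgers} gives upper and lower bounds of order $n^{-2s-2}$, with no logarithmic factor. For the $H^1$ data considered by \citet{hao}, the count $\mathcal O(\varepsilon^{-1})$ improves to $\Theta(\varepsilon^{-1/4})$.
\end{enumerate}

The main difficulty in the first result is the constant. The classical method samples the target on an $r$-net of the inputs and has error $Lr$. Prescribing scalar values on an $r$-separated set forces only the error $Lr/2$; compare \citet{kt}. In infinite dimensions this factor changes the required size by a power. We remove it by choosing a separate net inside each superlevel set of the target. We then combine the scalar estimates through Chebyshev centers, and a counting argument shows that the resulting constant is optimal.

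\section{Sobolev Balls and Neural Operators}
Here we define the models and the two geometric quantities that determine their error. The standard results we quote are stated in Appendix~\ref{app}.

\subsection{Problem Setup}
Let $D\subset\R^d$ and $D'\subset\R^{d'}$ be bounded Lipschitz domains; flat tori are also allowed. Fix $s>0$, $s'>t\ge0$ and $R,L,B>0$, and put
\[
X=L^2(D),\quad Y=H^{s'}(D'),\quad Z=H^t(D'),\quad
\K=\{f:\|f\|_{H^s(D)}\le R\},\quad p=d/s.
\]
All spaces are real and carry fixed Hilbert norms. The class $\Lip(L,B)$ consists of the maps $\G:\K\to Y$ with
\[
\|\G(f)-\G(f')\|_Y\le L\|f-f'\|_X,\qquad \|\G(f)\|_Y\le B\qquad(f,f'\in\K).
\]
Positive constants $c,C$ may depend on these data and may change from line to line. A subscript indicates a further dependence.

A \emph{neural operator} is a map
\begin{equation}\label{eq:model}
\G_\theta(f)=\sum_{j=1}^M g_j\big(\ell_1(f),\dots,\ell_N(f)\big)\,z_j,
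\end{equation}
where the $\ell_i$ are linear functionals on $H^s(D)$, the $z_j$ belong to $Z$, and $g:\R^N\to\R^M$ is a ReLU network on a directed acyclic graph. Each hidden node applies $x_+=\max(x,0)$ to an affine function of its predecessors. Output nodes are affine and have no successors. The \emph{depth} is the largest number of hidden nodes on a directed path. The \emph{size} is the number of nodes plus the number of edges. After unused nodes and edges are deleted, it is comparable to the number of nonzero weights and biases. Define
\[
E(\G;n,\Lambda)=\inf_{\G_\theta}\ \sup_{f\in\K}\|\G(f)-\G_\theta(f)\|_Z,
\qquad
E(n,\Lambda)=\sup_{\G\in\Lip(L,B)}E(\G;n,\Lambda),
\]
where the infimum is over all models \eqref{eq:model} of size at most $n$ and depth at most $\Lambda$. Taking $\Lambda=n$ leaves the depth unrestricted.

By Appendix~\ref{app:sob}, there is an orthonormal basis $(\phi_k)$ of $X$ in which
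\[
\K=\Big\{\sum_k f_k\phi_k:\ \sum_k f_k^2/a_k^2\le1\Big\},
\qquad a_1\ge a_2\ge\cdots,\qquad a_k\asymp k^{-1/p}.
\]
There is also an orthonormal basis $(\psi_j)$ of $Y$ that is orthogonal in $Z$, with $b_j=\|\psi_j\|_Z$ nonincreasing and $b_j\asymp j^{-(s'-t)/d'}$. Write $X_m=\spn(\phi_1,\dots,\phi_m)$ and $Y_k=\spn(\psi_1,\dots,\psi_k)$, and let $Q_k$ be the orthogonal projection of $Y$ onto $Y_k$.

\subsection{Compactness via Packing Numbers}
A set is \emph{$r$-separated} if its distinct points have $X$-distance at least $r$. Let $P(r)$ be the largest cardinality of an $r$-separated subset of $\K$, and set
\[
\delta_n=\sup\{r:P(r)\ge n\},\qquad n\ge2.
\]
Thus $P(r)\ge n$ for $r<\delta_n$, and $P(r)<n$ for $r>\delta_n$. It is classical that
\begin{equation}\label{eq:entropy}
\log P(r)\asymp r^{-p}\quad(r\to0),\qquad\text{and hence}\qquad \delta_n\asymp(\log n)^{-s/d}
\end{equation}
(Appendix~\ref{app:sob}). To track constants we need more: even a small relative decrease in $r$ must increase $P(r)$ exponentially. We prove this by random coding, as in Shannon's channel coding theorem.

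\begin{lemma}[Strict growth of packing numbers]\label{lem:pack}
For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for all sufficiently small $r$,
\[
P\big(r/(1+\eta)\big)\ge\exp(c_\eta r^{-p})\,P(r).
\]
Consequently $\delta_{n\Lambda_n}/\delta_n\to1$ whenever $1\le\Lambda_n=n^{o(1)}$.
\end{lemma}

\begin{proof}
Put $\rho=4r$ and let $k$ be the largest integer with $\eta a_{2k}\ge\rho$. For small $r$ we have $k\ge c(\eta/r)^p$ and $a_k\le C_0a_{2k+2}\le C_0\rho/\eta$. Set $\gamma=\eta^2/(96C_0^2)$ and $m=\lfloor e^{\gamma k}\rfloor$. Draw vectors $v_1,\dots,v_m$ whose coordinates in positions $k+1,\dots,2k$ are independent and uniform on $\{\pm\rho/\sqrt k\}$, and whose other coordinates vanish. Then $\|v_i\|_X=\rho$ and $v_i\in\eta\K$.

For $f\in\K$, the coordinates in these positions have Euclidean norm at most $a_k$. Hoeffding's inequality gives
\[
\Pr\big(|\langle f,v_i\rangle|>\rho^2/4\big)
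\le2\exp\Big(-\frac{k\rho^2}{32a_k^2}\Big)\le2e^{-3\gamma k}.
\]
By conditioning, the same bound holds for $f=v_j$ with $j\ne i$.

Let $T\subset\K$ be $r$-separated with $|T|=P(r)$. Call $f\in T$ good if $|\langle f,v_i\rangle|\le\rho^2/4$ for all $i$. By the union bound and Markov's inequality, with probability at least $1-e^{-\gamma k}-4e^{-2\gamma k}>0$ we have $|\langle v_i,v_j\rangle|\le\rho^2/4$ for all $i\ne j$, and at least half of $T$ is good. Fix such an outcome. For good $f,f'$ and $i\ne j$,
\[
\langle(f+v_i)-(f'+v_j),v_i\rangle\ge\rho^2/4,
\]
so these two points have distance at least $\rho/4=r$. For $i=j$ and $f\ne f'$ the distance is also at least $r$. We obtain an $r$-separated subset of $(1+\eta)\K$ with at least $mP(r)/2$ points. Rescaling proves the first assertion.

For the second, take $r=\delta_n/(1+\eta)$. By \eqref{eq:entropy}, $P(r/(1+\eta))\ge n^{1+c'_\eta}\ge n\Lambda_n$ for large $n$. Hence $(1+\eta)^{-2}\delta_n\le\delta_{n\Lambda_n}\le\delta_n$, and $\eta$ is arbitrary.
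\end{proof}

\subsection{The Jung Constant of the Output Embedding}
For a nonempty bounded set $S\subset Y$, let $\rad_Z S=\inf_{z\in Z}\sup_{y\in S}\|y-z\|_Z$. Define
\[
J=\sup\{\rad_Z S:\ \diam_Y S\le1\}.
\]
Bounded subsets of $Y$ are totally bounded in $Z$, so finite sets give the same supremum. The set $\{0,\psi_1\}$ and Jung's theorem show that
\[
b_1/2\le J\le b_1/\sqrt2 .
\]

\begin{remark}[An explicit value]\label{rem:J}
If $b_2\le b_1/3$, then $J=b_1/2$. To see this, write $y=y_1\psi_1+y'$ with $y'\perp\psi_1$. Translate a finite set $S$ of $Y$-diameter at most one so that its largest and smallest first coordinates are attained at points $z$ and $-z$. Let $y\in S$; by symmetry assume $0\le y_1\le z_1$. Both $\|y'+z'\|_Y^2$ and $\|2z'\|_Y^2$ are at most $1-4y_1^2$. Therefore
\[
\|y\|_Z^2\le b_1^2y_1^2+\tfrac94b_2^2(1-4y_1^2)\le b_1^2/4.
\]
For example, give $H^a(\R/\mathbb Z)$ the squared norm $\sum_k(1+4\pi^2k^2)^a|\hat f_k|^2$. For $H^2\hookrightarrow H^1$ we then have $b_1=1$, $b_2=(1+4\pi^2)^{-1/2}$ and $J=1/2$.
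\end{remark}

\section{Universal Approximation with Four Hidden Layers}
We begin with the construction. Its size is the packing number up to a polynomial factor, which Lemma~\ref{lem:pack} will make negligible.

\begin{theorem}[Approximation at the packing scale]\label{thm:upper}
Let $0<\eta\le1/2$, $0<r\le1$ and $\G\in\Lip(L,B)$. There is a neural operator of depth at most four and size at most $C_\eta r^{-C}P(r)$ such that
\[
\sup_{f\in\K}\|\G(f)-\G_\theta(f)\|_Z\le(J+C\eta)Lr.
\]
It uses $\ell_k(f)=f_k$ and $z_j=\psi_j$, with $N\le C_\eta r^{-d/s}$ and $M\le C_\eta r^{-d'/(s'-t)}$.
\end{theorem}

\begin{proof}
Call a quantity \emph{polynomial} if it is at most $C_\eta r^{-C}$.

\emph{Step 1: detecting a ball.}
Choose $N\le C_\eta r^{-p}$ with $4a_{N+1}^2\le\eta r^2$. Let $\mathrm{sq}$ be a piecewise linear interpolant of $x^2$ on $[-a_1,a_1]$ with $0\le\mathrm{sq}(x)-x^2\le\eta r^2/N$. It is a network of depth one and polynomial size. For $f,v\in\K$ put
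\[
\Delta_v(f)=\sum_{k\le N}\big(\mathrm{sq}(f_k)-2v_kf_k+v_k^2\big),
\qquad
\chi_v(f)=\Big(\frac{(1+2\eta)r^2-\Delta_v(f)}{\eta r^2}\Big)_+ .
\]
Truncation lowers $\|f-v\|_X^2$ by at most $\eta r^2$, and interpolation raises it by at most $\eta r^2$. Thus $|\Delta_v(f)-\|f-v\|_X^2|\le\eta r^2$, and
\begin{equation}\label{eq:ball}
\|f-v\|_X\le r\ \Rightarrow\ \chi_v(f)\ge1,
\qquad
\chi_v(f)>0\ \Rightarrow\ \|f-v\|_X\le(1+2\eta)r.
\end{equation}
Each $\chi_v$ has depth two and polynomial size.

\emph{Step 2: scalar targets.}
Let $F:\K\to[-B,B]$ be $L$-Lipschitz. Put $\tau=\eta Lr$ and $y_i=-B+i\tau$ for $1\le i\le2B/\tau$. Choose a maximal $r$-separated subset $T_i$ of $\{f\in\K:F(f)\ge y_i\}$, so that $|T_i|\le P(r)$. Define
\[
h_i=1-\Big(1-\sum_{v\in T_i}\chi_v\Big)_+\in[0,1].
\]
If $F(f)\ge y_i$, then $h_i(f)=1$ by maximality and \eqref{eq:ball}. If $h_i(f)>0$, then $f$ is within $(1+2\eta)r$ of $T_i$, so $y_i\le F(f)+(1+2\eta)Lr$. Counting the indices in each case gives
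\[
F(f)-\tau\le-B+\tau\sum_ih_i(f)\le F(f)+(1+2\eta)Lr.
\]
The error is almost one-sided, and we center it. The network $\widetilde F=-B-Lr/2+\tau\sum_ih_i$ satisfies
\begin{equation}\label{eq:scalar}
\sup_{\K}|\widetilde F-F|\le\rho:=(\tfrac12+2\eta)Lr.
\end{equation}
Its depth is at most three, and its size is $P(r)$ times a polynomial factor.

\emph{Step 3: the leading output modes.}
Fix $k\ge1$, independent of $r$, with $b_{k+1}\le\eta$. Let $U$ be a finite $\eta$-net of the $Y$-unit sphere of $Y_k$. The map $A:Y_k\to\R^U$ given by $Ay=(\langle u,y\rangle_Y)_{u\in U}$ satisfies $\|Ay\|_\infty\ge(1-\eta)\|y\|_Y$. Let $A^+$ be a linear left inverse and put $\Pi=I-AA^+$, so that $\Pi A=0$. We claim that some network $\Phi:\R^U\to Y_k$ of depth one, independent of $r$ and $\G$, satisfies
\begin{equation}\label{eq:center}
\|A^+\xi-\Phi(\Pi\xi)\|_Z\le(2+8\eta)J+\eta\qquad\text{for all }\xi\in[-1,1]^U.
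\end{equation}

Cover the compact set $\Pi[-1,1]^U$ by finitely many open $\ell^\infty$-balls $O$ of radius $\eta$. If $\xi,\xi'$ lie in the cube and $\Pi\xi,\Pi\xi'\in O$, then $\|AA^+(\xi-\xi')\|_\infty\le2+2\eta$. Hence the set
\[
S_O=\{A^+\xi:\ \xi\in[-1,1]^U,\ \Pi\xi\in O\}
\]
has $Y$-diameter at most $2(1+\eta)/(1-\eta)\le2+8\eta$. It therefore lies in a closed $Z$-ball of radius $(2+8\eta)J$ with a center $y_O\in Y_k$. Indeed, $Z$-orthogonal projection onto $Y_k$ can only improve a center, and in $Y_k$ a best center exists by compactness. Let $(\pi_O)$ be a continuous partition of unity subordinate to the cover. By convexity, $\sum_O\pi_O(\Pi\xi)y_O$ is within $(2+8\eta)J$ of $A^+\xi$. Approximating $\sum_O\pi_Oy_O$ within $\eta$ by a network of depth one (Appendix~\ref{app:relu}) proves \eqref{eq:center}.

Apply Step 2 to $F=\langle u,\G(\cdot)\rangle_Y$ for each $u\in U$. The resulting vector has the form $\mathbf a(f)=AQ_k\G(f)+\rho\xi$ with $\xi\in[-1,1]^U$. Set
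\[
\G_1(f)=A^+\mathbf a(f)-\rho\,\Phi\big(\Pi\mathbf a(f)/\rho\big).
\]
Then $\G_1(f)-Q_k\G(f)=\rho(A^+\xi-\Phi(\Pi\xi))$. By \eqref{eq:scalar} and \eqref{eq:center}, its $Z$-norm is at most $(J+C\eta)Lr$. This step adds one hidden layer and multiplies the size by at most $C_\eta$.

\emph{Step 4: the remaining output modes.}
Choose the least $M\ge k$ with $Bb_{M+1}\le\eta Lr$. Let $v^1,\dots,v^m$ be a maximal $r$-separated subset of $\K$, and put
\[
\Sigma_0=0,\qquad \Sigma_i=\sum_{l\le i}\chi_{v^l},\qquad
\lambda_i=(1-\Sigma_{i-1})_+-(1-\Sigma_i)_+ .
\]
On $\K$ we have $\Sigma_m\ge1$, so the $\lambda_i$ are nonnegative and sum to one. Also $\lambda_i>0$ implies $\chi_{v^i}>0$. Thus $\G_2=\sum_i\lambda_i\,(Q_M-Q_k)\G(v^i)$ satisfies
\[
\|\G_2(f)-(I-Q_k)\G(f)\|_Z\le b_{k+1}(1+2\eta)Lr+b_{M+1}B\le3\eta Lr.
\]
To realize $\G_2$, use the third hidden layer to sum the nonnegative numbers $\chi_{v^l}$ over all dyadic intervals of indices. Each $\Sigma_i$ is a sum of at most $1+\log_2m$ of these sums. The fourth layer computes the numbers $(1-\Sigma_i)_+$. These two layers and the output have size $\mathcal O(m\log(2m)+mM)$. Here $m\le P(r)$, and $\log(2m)$ is polynomial by \eqref{eq:entropy}.

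\emph{Conclusion.}
The operator $\G_\theta=\G_1+\G_2$ has the stated depth, size and error.
\end{proof}

\section{Sharp Approximation Error Bounds for Operator Learning}
We now show that the constant in Theorem~\ref{thm:upper} is optimal. The counting step follows the layer-by-layer method of \citet{bmm} and \citet{bhlm}; see \citet{yarotsky} for the use of such counts in approximation lower bounds. We apply it with vector labels, which lets it detect $J$.

\begin{theorem}[Sharp complexity bound]\label{thm:main}
Let $s>0$ and $s'>t\ge0$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $E(n,4)\le(1+o(1))JL\delta_n$.
\item[(ii)] There is an operator $\G_*:X\to Y$, $L$-Lipschitz and bounded by $B$ on all of $X$, such that
\[
E(\G_*;n,\Lambda)\ge(1-o(1))JL\delta_{n\Lambda}
\qquad\text{uniformly for }1\le\Lambda\le n.
\]
\end{enumerate}
In particular,
\begin{align}
E(n,\Lambda_n)&=(1+o(1))\,JL\,\delta_n &&\text{if }4\le\Lambda_n=n^{o(1)},\label{eq:exact}\\
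E(n,\Lambda)&\asymp(\log n)^{-s/d} &&\text{uniformly for }4\le\Lambda\le n.\label{eq:order}
\end{align}
Both formulas also hold for the error of the single operator $\G_*$.
\end{theorem}

\begin{proof}
\emph{Step 1: the upper bound.}
Fix $\eta\in(0,1/2]$ and put $r=(1+\eta)^2\delta_n$. Since $P(r/(1+\eta))<n$, Lemma~\ref{lem:pack} gives $P(r)\le n\exp(-c_\eta r^{-p})$ for large $n$. The model of Theorem~\ref{thm:upper} therefore has size at most $n$ for large $n$, uniformly in $\G$. Its error is at most $(J+C\eta)(1+\eta)^2L\delta_n$. Since $\eta$ is arbitrary, (i) follows.

\emph{Step 2: labels that no small model fits.}
Let $T\subset X_m$ be finite, let $S\subset Y$ have $q\ge2$ elements, and put $\rho=\rad_ZS$. We claim that there is an absolute constant $C_1$ with the following property. If
\begin{equation}\label{eq:count}
1\le W\le|T|\qquad\text{and}\qquad C_1\,q(m+q)\,W\log(q|T|)<|T|,
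\end{equation}
then some labeling $\omega:T\to S$ satisfies
\begin{equation}\label{eq:hard}
\max_{f\in T}\|\G_\theta(f)-\omega(f)\|_Z\ge\rho
\end{equation}
for all $n,\Lambda\ge1$ with $n\Lambda\le W$ and all models of size at most $n$ and depth at most $\Lambda$.

Projecting the $z_j$ orthogonally in $Z$ onto $\spn S$ does not increase the error, so we may assume that they lie in this span. On $T$, each $\ell_i$ is determined by its $m$ values at $\phi_1,\dots,\phi_m$. For a fixed graph, the model on $T$ thus has at most $\kappa=n(m+q+1)$ real parameters. Define its \emph{pattern} to be the set
\[
\{(f,y)\in T\times S:\ \rho^2-\|\G_\theta(f)-y\|_Z^2>0\}.
\]

The level of a hidden node is the largest number of hidden nodes on a path ending at it. Partition the parameter space according to which nodes of level less than $l$ have positive input at each $f\in T$. On each part, the inputs to the nodes of level $l$ are fixed polynomials in the parameters, of degree at most $l+1$. Once all levels are treated, the expressions defining the pattern are polynomials of degree at most $2(\Lambda+3)\le8\Lambda$. Each of these $\Lambda+1$ refinements involves at most $nq|T|$ polynomials. By Appendix~\ref{app:sign}, one graph yields at most
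\[
(88\,q|T|\,n\Lambda)^{\kappa(\Lambda+1)}
\]
patterns. There are at most $(2n)^{5n}$ graphs and at most $W^2$ pairs $(n,\Lambda)$. For a suitable $C_1$, the total number of patterns is therefore at most $\exp(C_1(m+q)W\log(q|T|))$. By \eqref{eq:count}, this is less than $e^{|T|/q}$.

No point of $Z$ has distance less than $\rho$ from every element of $S$. Hence a pattern omits at least one label at each $f\in T$, and contains the graphs of at most $(q-1)^{|T|}\le e^{-|T|/q}q^{|T|}$ labelings. Some labeling is contained in no pattern, and it satisfies \eqref{eq:hard}.

\emph{Step 3: large packings in separate slices.}
Put $r_j=j^{-2}$. Let $m_j$ be the least $m\ge1$ with $a_{m+1}\le j^{-3}$, so that $m_j\le Cj^{3p}$. For large $j$, let $T_j$ be an $r_j$-separated set of maximal cardinality in
\[
\{f\in\K\cap X_{m_j}:\ f_1=4/j\}.
\]
For every fixed $\eta\in(0,1)$ and all large $j$, we claim that
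\begin{equation}\label{eq:slice}
|T_j|\ge cj^{-3}P\big((1+\eta)r_j\big).
\end{equation}
Take a largest $(1+\eta)r_j$-separated subset of $\K$. At least a fraction $cj^{-3}$ of its points have first coordinate in a common interval of length $j^{-3}$. In these points, set the first coordinate and all coordinates beyond $m_j$ to zero. The points remain in $\K$, and distances decrease by at most $3j^{-3}$. Now apply
\[
f\mapsto\Big(1-\frac4{ja_1}\Big)f+\frac4j\,\phi_1 .
\]
The images lie in the slice, since $\K$ is convex and contains $a_1\phi_1$. Their distances are at least $(1-4/(ja_1))(1+\eta-3/j)r_j\ge r_j$. This proves \eqref{eq:slice}.

\emph{Step 4: one operator for all scales.}
Choose finite sets $S_j\subset Y$ with
\[
0\in S_j,\qquad 2\le|S_j|\le j,\qquad \diam_YS_j\le1,\qquad J_j:=\rad_ZS_j\to J.
\]
This is possible by translating the sets of a maximizing sequence and repeating each one long enough. Put $W_j=j^{-5p-3}|T_j|$. By \eqref{eq:slice} and Lemma~\ref{lem:pack}, for every fixed $\eta$ and all large $j$,
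\begin{equation}\label{eq:Wj}
W_j\ge P\big((1+\eta)^2r_j\big)\ge1.
\end{equation}
Since $\log|T_j|\le Cj^{2p}$, we also have $j(m_j+j)\log(j|T_j|)\le Cj^{5p+2}$. Thus \eqref{eq:count} holds for $T_j$, $Lr_jS_j$ and $W_j$ for all $j\ge j_*$, where we take $j_*$ so large that also $Lr_{j_*}\le B$. Let $\omega_j:T_j\to Lr_jS_j$ be the labeling from Step 2.

Together these labelings define an $L$-Lipschitz map $\bigcup_{j\ge j_*}T_j\to Y$. Within $T_j$, points are at least $r_j$ apart and labels differ by at most $Lr_j$. For $i<j$, points of $T_i$ and $T_j$ are at least $4/(i(i+1))\ge2r_i$ apart, and labels differ by at most $2Lr_i$. Extend this map to $X$ by Kirszbraun's theorem, and compose it with the nearest-point projection onto the ball of radius $B$ in $Y$. The result $\G_*$ is $L$-Lipschitz and keeps all labels.

\emph{Conclusion.}
Fix $\eta$. Given $n$ and $\Lambda$, let $j$ be the least integer with $(1+\eta)^2r_j<\delta_{n\Lambda}$. Then $j\to\infty$ as $n\to\infty$, uniformly in $\Lambda$, and \eqref{eq:Wj} gives $n\Lambda\le W_j$. By \eqref{eq:hard} and the minimality of $j$,
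\[
E(\G_*;n,\Lambda)\ge J_jLr_j\ge J_jL\,\frac{(1-1/j)^2}{(1+\eta)^2}\,\delta_{n\Lambda}.
\]
The operator $\G_*$ does not depend on $\eta$, so (ii) follows. Lemma~\ref{lem:pack} now gives \eqref{eq:exact}. Finally, \eqref{eq:order} follows from $\delta_{n\Lambda}\ge\delta_{n^2}$ and \eqref{eq:entropy}.
\end{proof}

The ball $\K$ is compact in $L^2$, while \citet{hao} assumes that the input set is compact in $H^s$. That assumption does not lower the exponent.

\begin{corollary}[Parameter count]\label{cor:count}
Let $\K_0\subset H^s(D)$ be bounded, and let $\G:\K_0\to Y$ be Lipschitz for the $L^2$-norm. For small $\varepsilon$, a model of depth at most four and size at most $\exp(C\varepsilon^{-d/s})$ has uniform $H^t$-error at most $\varepsilon$ on $\K_0$.

Conversely, let $0<\gamma<d/s$. There are a compact set $\K_0\subset H^s(D)$ and a bounded Lipschitz operator $L^2(D)\to Y$ for which, for all small $\varepsilon$, every model with error at most $\varepsilon$ on $\K_0$ has size at least $\exp(\varepsilon^{-\gamma})$.
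\end{corollary}

\begin{proof}
For the first assertion, extend $\G$ by Kirszbraun's theorem to a ball $\K\supset\K_0$ and apply \eqref{eq:order}. For the second, choose $s_1>s$ with $d/s_1>\gamma$. The closed unit ball of $H^{s_1}$ is compact in $H^s$. Apply \eqref{eq:order} to the operator $\G_*$ for this ball.
\end{proof}

\begin{remark}[Failure of the general polynomial rate]
The second operator in Corollary~\ref{cor:count} is also Lipschitz on $H^s$. For any indices allowed in \citet[Theorem~3]{hao}, it satisfies every hypothesis of that theorem and violates its conclusion. In particular, fixing the operator does not remove the exponential cost, contrary to Remark~4 of that paper.
\end{remark}

\section{The Optimal Rate for Burgers' Equation}
A polynomial rate needs structure beyond Lipschitz continuity. We now find the exact rate for the solution operator $\mathcal B:u_0\mapsto u(\cdot,1)$ of
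\[
\partial_\tau u+u\,\partial_xu=\nu\,\partial_x^2u\quad\text{on }\T=\R/\mathbb Z,\qquad \nu>0.
\]
In this section $D=D'=\T$, the norms are those of Remark~\ref{rem:J}, and constants depend on $\nu,R,s,t$.

\begin{theorem}[Optimal rate for the Burgers operator]\label{thm:burgers}
For all $\nu,R,s>0$ and $t\ge0$,
\[
E(\mathcal B;n,n)\asymp n^{-2s-2}.
\]
Equivalently, the least size that gives uniform $H^t$-error $\varepsilon$ on $\K$ is $\Theta(\varepsilon^{-1/(2s+2)})$.
\end{theorem}

Put $\sigma=s+1$ and $\mu=\int_0^1u_0$. Let $w$ be the periodic function of mean zero with $-2\nu w'=u_0-\mu$. Both $\mu$ and $w$ are linear in $u_0$, and $|\mu|+\|w\|_{H^\sigma}+\|w\|_\infty\le C$ on $\K$. The Cole--Hopf formula \citep{hopf,cole} and Galilean invariance give
\begin{equation}\label{eq:CH}
\mathcal B(u_0)=\mu-2\nu(\log V)'(\cdot-\mu),\qquad
V(y)=\int_0^1\Gamma(y-x)e^{w(x)}\,dx,
\end{equation}
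where $\Gamma(y)=\sum_{k\in\mathbb Z}e^{-4\pi^2\nu k^2}e^{2\pi iky}$. The kernel $\Gamma$ is entire and is a probability density on $\T$.

The fine scales of $w$ affect $V$ essentially through their squares. This doubling of the order is familiar from the estimation of integral functionals \citep{bm}. To sum the squares without a logarithmic loss, we use the polyhedral approximation of the Euclidean norm due to \citet{btn}, written as a network.

\begin{lemma}[Euclidean norms]\label{lem:norm}
For $q\ge1$ and $0<\xi\le1/2$, there is a network $\mathcal N$ of size $\mathcal O(q\log(1/\xi))$ with $(1-\xi)|x|\le\mathcal N(x)\le|x|$ for all $x\in\R^q$.
\end{lemma}

\begin{proof}
For $q=2$, take absolute values of both coordinates. Then, for $i=1,\dots,l$, rotate by $-\pi/2^{i+1}$ and take the absolute value of the second coordinate. The norm is preserved, and the final angle lies in $[0,\pi/2^{l+1}]$. The first coordinate thus lies between $(1-2^{-l})|x|$ and $|x|$. The size is $\mathcal O(l)$.

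For general $q$, pad with zeros and combine coordinates in a binary tree. At height $i\ge1$, use the planar network with $l=i+\lceil\log_2(1/\xi)\rceil$. The total relative loss is at most $\sum_i\xi2^{-i}\le\xi$, and the size is $\mathcal O\big(\sum_iq2^{-i}(i+\log(1/\xi))\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burgers}]
Let $N=2^{j_1}$ be large. In Steps 1--4 we build a model of size $\mathcal O(N)$ and error $\mathcal O(N^{-2\sigma})$, which gives the upper bound. Put
\[
j_0=\Big\lceil\frac{4\sigma j_1}{4\sigma+1}\Big\rceil,\qquad h=2^{-j_0},\qquad
\kappa=\lceil\sigma\rceil,\qquad m=\lceil4\sigma+1\rceil .
\]
Then $h^{m/2}\le h^{2\sigma+1/2}\le N^{-2\sigma}$ and $h^{-1}\le2N^{4\sigma/(4\sigma+1)}$. Let $\Pi_j$ be the $L^2$-orthogonal projection onto piecewise polynomials of degree at most $\kappa$ on the dyadic intervals of length $2^{-j}$. By Appendix~\ref{app:sob},
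\begin{equation}\label{eq:BH}
\|w-\Pi_jw\|_{L^2}\le C2^{-j\sigma}.
\end{equation}

\emph{Step 1: expansion on the coarse grid.}
Write $v=\Pi_{j_0}w$. Let $I$ range over the dyadic intervals of length $h$. Denote the left endpoint of $I$ by $x_I$ and the mean of $w$ on $I$ by $c_I$. Since $\|w'\|_{L^2}\le C$, we have $|w-c_I|\le Ch^{1/2}$ on $I$. The local projection preserves constants and is bounded on $L^\infty(I)$ independently of $h$, so also $|v-c_I|\le Ch^{1/2}$. Taylor's formula gives, on $I$,
\begin{gather*}
e^w=e^v(1+w-v)+\tfrac12e^{c_I}(w-v)^2+\mathcal O\big(h^{1/2}(w-v)^2\big),\\
e^v=e^{c_I}\sum_{l<m}\frac{(v-c_I)^l}{l!}+\mathcal O(h^{m/2}).
\end{gather*}
For $\varphi\in C^m([0,1];\mathbb C)$, let $\varphi_I$ be its Taylor polynomial of degree $m-1$ at $x_I$, and set
\[
q_I(\varphi)=\int_I\varphi_I\,(1+w-v)\sum_{l<m}\frac{(v-c_I)^l}{l!}\,dx.
\]
Summing over $I$ and using \eqref{eq:BH}, we obtain
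\begin{equation}\label{eq:quad}
\Big|\int_0^1\varphi e^w-\sum_Ie^{c_I}\Big(q_I(\varphi)+\tfrac12\varphi(x_I)\|w-v\|_{L^2(I)}^2\Big)\Big|
\le C\|\varphi\|_{C^m}N^{-2\sigma}.
\end{equation}
The moments
\[
w_{I,l}=\int_0^1w(x_I+hz)z^l\,dz,\qquad 0\le l\le m(\kappa+1),
\]
are linear functionals of $u_0$, bounded by $C$ on $\K$. Both $c_I$ and the coefficients of $v(x_I+hz)$ are fixed linear combinations of them. The only other occurrence of $w$ in $q_I$ is linear, against a polynomial of degree at most $m(\kappa+1)$. Hence $q_I(\varphi)$ is a polynomial of degree at most $m$ in these moments, with coefficients bounded by $Ch\|\varphi\|_{C^m}$.

\emph{Step 2: the fine-scale energies.}
For $j>j_0$ let $d_{I,j}=\|(\Pi_j-\Pi_{j-1})w\|_{L^2(I)}$. By orthogonality and \eqref{eq:BH},
\[
\|w-v\|_{L^2(I)}^2=\sum_{j>j_0}d_{I,j}^2,\qquad \sum_Id_{I,j}^2\le C2^{-2j\sigma}.
\]
In an orthonormal basis, $d_{I,j}$ is the Euclidean norm of $(\kappa+1)2^{j-j_0-1}$ linear functionals of $u_0$. For $j_0<j\le j_1$, approximate it by $\tilde d_{I,j}$ using Lemma~\ref{lem:norm} with $\xi_j=2^{-1-(2\sigma+1)(j_1-j)}$. The total size, including the inputs, is at most
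\[
C\sum_{j\le j_1}2^j(1+j_1-j)\le CN.
\]
The sums $\beta_I=\sum_{j_0<j\le j_1}\tilde d_{I,j}^{\,2}$ satisfy
\begin{equation}\label{eq:energy}
\sum_I\Big|\beta_I-\|w-v\|_{L^2(I)}^2\Big|
\le C\sum_{j_0<j\le j_1}\xi_j2^{-2j\sigma}+CN^{-2\sigma}\le CN^{-2\sigma}.
\end{equation}

\emph{Step 3: reconstruction of the solution.}
Define
\[
\widetilde V(y)=\sum_Ie^{c_I}\Big(q_I\big(\Gamma(y-\cdot)\big)+\tfrac12\Gamma(y-x_I)\beta_I\Big).
\]
This function is entire, periodic and real on $\R$. By \eqref{eq:quad} and \eqref{eq:energy}, $|\widetilde V-V|\le CN^{-2\sigma}$ on the strip $|\operatorname{Im}y|\le1$. Moreover $V\ge c$ on $\R$, and $|V|+|V'|\le C$ on the strip. For large $N$, both $V$ and $\widetilde V$ therefore have real part at least $c/2$ on a fixed narrower strip. There their principal logarithms are holomorphic, periodic and uniformly bounded, and they differ by at most $CN^{-2\sigma}$.

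By shifting the contour, a periodic holomorphic function bounded by one on that strip has Fourier coefficients at most $e^{-c|k|}$. It follows that
\[
\|\log\widetilde V-\log V\|_{H^{t+1}}\le CN^{-2\sigma}.
\]
Let $\Theta$ be the trigonometric interpolant of $\log\widetilde V$ at $2k_0+1$ equally spaced points. Interpolation fixes the modes $|k|\le k_0$ and sends every other mode to one of these. Thus $\|\Theta-\log\widetilde V\|_{H^{t+1}}\le Ce^{-ck_0}$. With $k_0=\lceil C\log N\rceil$, formula \eqref{eq:CH} shows that
\[
\tilde u=\mu-2\nu\Theta'(\cdot-\mu)\qquad\text{satisfies}\qquad
\|\tilde u-\mathcal B(u_0)\|_{H^t}\le CN^{-2\sigma}.
\]

\emph{Step 4: realization by a network.}
Use the real Fourier modes of degree at most $k_0$ as the $z_j$. The coefficients of $\tilde u$ are obtained from $\mu$, the $w_{I,l}$ and the $\tilde d_{I,j}$ as follows. For each $I$, form $\beta_I$ and the monomials of degree at most $m$ in the moments, and multiply them by $e^{c_I}$. Linear combinations give the $2k_0+1$ values of $\widetilde V$. Take their logarithms, and form the coefficients of $\Theta'$ by linear combinations. Finally, perform the translation using products with $\cos2\pi k\mu$ and $\sin2\pi k\mu$.

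This computation has a bounded number of stages and $\mathcal O(h^{-1}\log N+\log^2N)$ gates and connections. The arguments of $\exp$ lie in a fixed bounded interval, and those of $\log$ in a fixed compact subset of $(0,\infty)$. The arguments of $\sin$ and $\cos$ are $\mathcal O(\log N)$. All other values and coefficients are bounded by a fixed power of $N$. Each stage therefore amplifies small errors by at most a fixed power of $N$.

Replace each nonlinear gate by a network from Appendix~\ref{app:relu}, accurate to $N^{-C'}$ on a slightly larger domain. Intermediate values are stored as $x_+-(-x)_+$, at a constant factor in size. For a large constant $C'$, the added $H^t$-error is at most $N^{-2\sigma}$. The added size is $\mathcal O(h^{-1}\log^4N)=o(N)$.

\emph{Step 5: the lower bound.}
A model of size at most $n$ has at most $n$ functionals $\ell_i$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ of mean zero. The $n+2$ functions $\zeta(8(n+2)x-i)$, $0\le i\le n+1$, have disjoint supports in $[0,1/8]$. Their span contains some $w\ne0$ with
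\[
\ell_i(w')=0\ \text{ for all }i,\qquad \int_0^1w(x)\cos2\pi x\,dx=0.
\]
Scale $w$ so that $u_0=-2\nu w'$ has $H^s$-norm $R$. Disjointness of the supports gives $\|w\|_{H^k}\le C_kn^k\|w\|_{L^2}$ for integers $k\ge0$, and interpolation extends this to $k=\sigma$. Hence $\|w\|_{L^2}\ge cn^{-\sigma}$. Since $\|w\|_\infty\le C$ and $\cos2\pi x\ge1/2$ on the support of $w$,
\[
\int_0^1V(y)\cos2\pi y\,dy
=e^{-4\pi^2\nu}\int_0^1(e^w-1-w)\cos2\pi x\,dx
\ge c\|w\|_{L^2}^2\ge cn^{-2\sigma}.
\]
Integration by parts gives $\|V'\|_{L^2}\ge cn^{-2\sigma}$. Here $\mu=0$ and $0<V\le C$, so \eqref{eq:CH} yields $\|\mathcal B(u_0)\|_{H^t}\ge cn^{-2\sigma}$. The model has the same output at $u_0$ and at $0$, while $\mathcal B(0)=0$. Its error at one of these two inputs is at least $\frac12\|\mathcal B(u_0)\|_{H^t}$.
\end{proof}

\section{Conclusions}
For depths from four to $n^{o(1)}$, the optimal error for Lipschitz operators on a Sobolev ball is asymptotically a product of three factors. They are the Lipschitz constant, the packing distance of the inputs and the Jung constant of the output embedding. Greater depth gains at most a constant factor. The required size is $\exp(\Theta(\varepsilon^{-d/s}))$, so the quantity $\varepsilon^{-d/s}$ measures the logarithm of the parameter count.

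For the viscous Burgers operator the required size is $\Theta(\varepsilon^{-1/(2s+2)})$, in every output Sobolev norm. The Cole--Hopf potential has one more derivative than the data, and its fine scales act quadratically on the solution. These two facts account for the exponent $2(s+1)$.

\section{Discussion and Future Work}
Several questions remain. First, we have not found the leading constant for unrestricted depth. Theorem~\ref{thm:main} places that error between $(1-o(1))JL\delta_{n^2}$ and $(1+o(1))JL\delta_n$.

Second, \eqref{eq:exact} reduces the approximation problem to the geometry of $\K$, but it does not evaluate $\delta_n$ beyond its order. Whether $\delta_n(\log n)^{s/d}$ converges is a sphere-packing question for ellipsoids, which we leave open.

Finally, our lower bounds concern the form \eqref{eq:model}, in which every input measurement and every use of a weight counts toward the size. A Fourier neural operator reuses its weights across grid points, so its trainable parameter count is a different quantity. The theorems also concern best approximation, and they make no prediction for the training exponent measured by \citet{hao}.

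\appendix
\section{Standard Theorems Used in the Proofs}\label{app}

\subsection{Sobolev Embeddings and Piecewise Polynomials}\label{app:sob}
For $a>b\ge0$, the embedding $H^a(D)\hookrightarrow H^b(D)$ is compact and has dense range. Its $k$th singular value and its $k$th entropy number both have order $k^{-(a-b)/d}$ \citep[Section~3.3]{et}. The $k$th entropy number is the infimum of the radii for which $2^{k-1}$ balls cover the image of the unit ball. The statement for smooth domains passes to Lipschitz domains by extension and restriction, using one ball inside $D$ and one containing it. It also holds on tori. The bases in Section~2 are the singular vectors of these embeddings.

For $0\le\sigma\le\kappa+1$, the projections $\Pi_j$ of Section~5 satisfy $\|w-\Pi_jw\|_{L^2}\le C2^{-j\sigma}\|w\|_{H^\sigma(\T)}$. This is the Bramble--Hilbert lemma combined with interpolation \citep[Chapters~4 and~14]{bs}.

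\subsection{The Theorems of Kirszbraun and Jung}
An $L$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has an $L$-Lipschitz extension to the whole space \citep[Chapter~1]{bl}. A subset of $\R^k$ of diameter at most one lies in a closed ball of radius $\sqrt{k/(2k+2)}<1/\sqrt2$ \citep{jung}.

\subsection{Sign Patterns of Polynomials}\label{app:sign}
Let $F_1,\dots,F_u$ be real polynomials in $\kappa\ge1$ variables, of degree at most $\Delta\ge1$. The vector $(\mathbf 1[F_i(x)>0])_{i\le u}$ takes at most $(11u\Delta)^\kappa$ values. For $u\ge\kappa$ this follows from the Warren-type bound $2(2eu\Delta/\kappa)^\kappa$ \citep[Theorem~8.3]{ab}. For $u<\kappa$ it follows from the trivial bound $2^u$.

\subsection{Approximation by ReLU Networks}\label{app:relu}
Networks with one hidden layer are dense in the continuous maps from a compact subset of $\R^k$ to $\R^l$ \citep{leshno}.

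For $A\ge1$ and $0<\xi\le1/2$, multiplication on $[-A,A]^2$ can be approximated within $\xi$ by a network of size $\mathcal O(\log(A/\xi))$ \citep[Proposition~3]{yarotsky}. Consequently, for fixed $C>1$ and large $N$, size $\mathcal O_C(\log^2N)$ suffices to approximate each of the following within $N^{-C}$: multiplication on $[-N^C,N^C]^2$; the functions $\exp$, $\sin$ and $\cos$ on $[-C\log N,C\log N]$; and $\log$ on $[1/C,C]$. For the univariate functions, rescale the interval to $[-1,1]$. A Taylor polynomial at the origin of degree $\mathcal O_C(\log N)$ is then accurate enough, and the absolute values of its coefficients sum to $N^{\mathcal O_C(1)}$. Evaluate it by Horner's rule with approximate products.

\end{document}
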